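# WHICH UPDATE TESTS DOES THE BFGS BUNDLE-TYPE METHOD NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BFGS bundle-type method of Mifflin, Sun, and Qi minimizes the Moreau–Yosida regularization of a convex function from inexact values, and resets its matrix unless the latest secant pair passes two tests. We show that no accuracy prescribed in advance can replace these tests. Fix any summable positive tolerances, however small, and omit the tests on any infinite set of iterations, however sparse. Then there is a strongly convex function of two variables, quadratic near its minimizer, on which the method converges to a nonoptimal point. The errors are those made by the bundle subalgorithm itself, started afresh at each point. Conversely, under strong convexity and summable tolerances, either test alone, applied at all but finitely many iterations, gives R-linear convergence of the outer iterates. The convergence is Q-superlinear under the original smoothness assumption.

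**Key words.** Moreau–Yosida regularization, bundle method, BFGS method, inexact gradients, counterexample, superlinear convergence

**AMS subject classifications.** 65K05, 90C25, 90C53

## 1. Introduction.

We are concerned with the problem

$$\min_{x\in\Re^n} f(x), \tag{1.1}$$

in which $f$ is finite and convex but need not be differentiable. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_M^2=x^TMx$, where $M$ is a fixed symmetric positive definite matrix. The Moreau–Yosida regularization

$$F(x)=\min_u\Big\{f(u)+\tfrac12\|u-x\|_M^2\Big\} \tag{1.2}$$

is convex, has the same minimizers as $f$, and has an $\|M\|$-Lipschitz gradient $G$. It is strongly convex when $f$ is.

Mifflin, Sun, and Qi [9] apply BFGS to $F$, using a bundle subalgorithm with tolerances $\delta_k$ to approximate $F$ and $G$. They update the matrix only if two tests hold, and otherwise reset it to $M$. They identify these tests as a principal contribution [9, Remark 5.1], and use them to prove global and superlinear convergence. With exact values, BFGS with backtracking needs no such safeguard on smooth strongly convex functions [3]. One might therefore expect the tests to become unnecessary when $\delta_k$ decreases fast enough.

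In this paper we show that this expectation is false, and we determine which of the tests can be dropped, and when. Fix summable tolerances and, for each iteration, the tests to be applied there. Let the subalgorithm start afresh at each point. For $n\ge2$ we prove the following.

*The method converges to the minimizer for every strongly convex $f$ and every starting point if and only if at least one test is applied at all but finitely many iterations.*

Necessity is Theorem 4.4. Its example satisfies all the assumptions on $f$ in the superlinear convergence theorem of [9]. Sufficiency is Theorem 5.4, and Theorem 5.5 adds the superlinear rate. The difficult case of sufficiency is the first test alone with a large constant. That test can accept a gradient difference consisting almost entirely of error, so the usual upper bound on secant curvature [3, 10] is unavailable.

Other quasi-Newton proximal methods appear in [1, 2, 4, 11], and local effects of inaccuracy are studied in [6]. For noisy gradients, the methods of [12, 14] lengthen the differencing interval until curvature dominates error. The condition in [12] corresponds to the first test with a constant less than one. The BFGS counterexamples in [5, 7, 8] are nonconvex, and those in [13] apply BFGS directly to nonsmooth convex functions. In ours, BFGS works on a strongly convex function with Lipschitz gradient, and the relative errors vanish at any prescribed rate. We follow [5, 8] in choosing the iterates first and the function afterward. Our convergence proof combines the trace–determinant function of [3] with a new weighted sum of eigenvalues. A different weighted spectral potential is used in [13].

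Section 2 states the algorithm. Section 3 constructs a BFGS sequence whose gradients do not tend to zero, and section 4 constructs a function on which the algorithm generates it. Section 5 proves convergence with one test, and section 6 concludes.

## 2. The algorithm.

The subalgorithm receives a point $x$ and a tolerance $\delta>0$, and sets $u^1=x$. Given $u^1,\dots,u^j$, let $\check f$ be the maximum of the linearizations, or cuts, of $f$ supplied by a subgradient oracle at these points. Let $u^{j+1}$ minimize $\check f(u)+\frac12\|u-x\|_M^2$, let $\check F(x)$ be the minimum value, and put

$$\hat F(x)=f(u^{j+1})+\tfrac12\|u^{j+1}-x\|_M^2,\qquad \tilde G(x)=M(x-u^{j+1}).$$

The subalgorithm returns these values at the first $j$ for which

$$\varepsilon(x):=\hat F(x)-\check F(x)\le\delta\min\{\|u^{j+1}-x\|_M^2,\,N\}. \tag{2.1}$$

We call this a *cold start*. In [9] cuts from earlier calls may also be included, and section 5 allows this.

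The parameters of the outer method are $M$, $\sigma\in(0,\frac12)$, $\rho,c_4\in(0,1)$, $N,c_3>0$, and positive $\delta_k$ with $\sum\delta_k<\infty$. We write

$$g_k=\tilde G(x^k),\quad \varepsilon_k=\varepsilon(x^k),\quad s_k=x^{k+1}-x^k,\quad y_k=g_{k+1}-g_k,$$
$$a_k=-g_k^Ts_k,\quad b_k=s_k^Ty_k,\quad \eta_k=\sqrt{2\varepsilon_k}+\sqrt{2\varepsilon_{k+1}},\quad H_k=B_k^{-1}.$$

The two tests, (5.1) and (5.2) in [9], are

$$\|s_k\|_M\,\eta_k\le c_3b_k, \tag{T1}$$
$$2\|y_k\|_M\,\eta_k\le\min\{c_4,\ \delta_k^{1/3}+\delta_{k+1}^{1/3}\}\|y_k\|^2. \tag{T2}$$

For each $k$ a subset $\mathcal T_k$ of the tests is fixed in advance. Let $S=\{k:\mathcal T_k=\emptyset\}$.

**BFGS bundle-type algorithm.**

*Step 0 (initialization).* Set $B_0=M$ and $k=0$. Call the subalgorithm at $x^0$ with tolerance $\delta_0$.

*Step 1 (direction).* Stop if $g_k=0$. Otherwise let $d_k=-H_kg_k$.

*Step 2 (line search).* Using tolerance $\delta_{k+1}$ at the trial points, find the first $\tau_k$ among $1,\rho,\rho^2,\dots$ such that

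$$\check F(x^k+\tau_kd_k)\le\hat F(x^k)+\sigma\tau_kg_k^Td_k. \tag{2.2}$$

Set $x^{k+1}=x^k+\tau_kd_k$.

*Step 3 (update or reset).* If $b_k>0$ and all tests in $\mathcal T_k$ hold, set

$$H_{k+1}=V_kH_kV_k^T+s_ks_k^T/b_k,\qquad V_k=I-s_ky_k^T/b_k. \tag{2.3}$$

Otherwise set $B_{k+1}=M$. Increase $k$ and return to Step 1.

The method of [9, section 5] always applies both tests. The algorithm of [9, section 3], with $B_0=M$ and the BFGS formula, applies neither. We use the following facts, which do not depend on the tests.

LEMMA 2.1 ([9, Lemmas 2.1, 2.3, 2.4, 4.1]). *The subalgorithm terminates at every nonoptimal $x$, and*

$$\check F(x)\le F(x)\le\hat F(x),\qquad \|\tilde G(x)-G(x)\|_{M^{-1}}\le\sqrt{2\varepsilon(x)}.$$

*All iterates lie in $D=\{x:F(x)\le F(x^0)+2N\sum\delta_k\}$.*

## 3. A stalling BFGS sequence.

In sections 3 and 4 the set $S$ is infinite. We begin with three reductions.

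First, the substitution $x\mapsto M^{1/2}x$ makes $M=I$ and changes only the norms in (T2). All we need about the tests is that there are $\gamma_k>0$, depending only on the parameters, such that for $b_k>0$

$$\text{both hold if }\ \eta_k\|s_k\|\le\gamma_kb_k,\qquad\text{both fail if }\ \|y_k\|<\gamma_k\eta_k. \tag{3.1}$$

Second, it suffices to treat $n=2$. Further variables can be started at zero, with their squares added to $f$.

Third, replacing $f$ by $L^2f(\cdot/L)$ and $N$ by $L^2N$ multiplies a run by $L$. So we may choose $N$ freely.

Write $x=(h,v)$, let $e_1,e_2$ be the coordinate vectors, and put

$$c=(1-\rho)^2/2000,\qquad c'=\rho c^2/4,\qquad r_k=a_k/\|s_k\|^2.$$

A *BFGS sequence* consists of $x^k$, $g_k$, and $H_k\succ0$ such that $s_k=-\tau_kH_kg_k$ with $\tau_k\in\{1,\rho,\dots\}$, $b_k>0$, and (2.3) holds. No function is involved yet.

The next lemma contains the mechanism of failure. A single pair with $y_k$ almost orthogonal to $s_k$ confines the iteration near a line for as many steps as we wish. The steps shrink as the method approaches the minimizer on that line, until an error within the tolerance is enough to produce another such pair.

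LEMMA 3.1. *Let $\{t_k\}$ be positive numbers and let $k_1\in S$. Suppose that $g_k$, $H_k\succ0$, and $s_k=-\tau_kH_kg_k$, with $\tau_k\in\{1,\rho,\dots\}$, are given for $k=k_1$ and satisfy*

$$c'<r_k<c^2/2,\qquad e_1^Ts_k>\|s_k\|/2. \tag{3.2}$$

*Then they extend to an infinite BFGS sequence with the following properties. There is a set $S'\subseteq S$, with least element $k_1$ and no two consecutive elements, such that for all $k\ge k_1$:*

(i) *$\|s_{k+1}\|\le c\|s_k\|$, $\|y_k\|\le c\|s_k\|$, $c'<r_k<c$, and $e_1^Ts_k>\|s_k\|/2$.*

(ii) *If $k\notin S'$, then $y_k=\kappa_ks_k$ with $c'<\kappa_k<r_k$.*

(iii) *If $k\in S'$, then $b_k\le a_k/2$. If also $k>k_1$, then $\|s_k\|\le t_k\|s_{k-1}\|$.*

*Proof.* Suppose the sequence has been built up to $s_k$, where $k\in S$ satisfies (3.2). Put $k$ in $S'$ and let $\lambda=c/2$. Choose a sufficiently large $k'\in S$ and numbers $\lambda_j\in(0,\lambda]$, $k<j<k'$, with

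$$\lambda_{k'-1}<t_{k'},\qquad \prod_{k<j<k'}(1+\lambda_j)=1/\lambda.$$

Let $J$ be a rotation through a right angle, and set $y_k=\lambda Js_k+\omega s_k$ with $\omega>0$. Thus $b_k=\omega\|s_k\|^2$.

Let $\omega\to0$. By (2.3), $b_k^2H_{k+1}$ tends to a positive multiple of $s_ks_k^T$, and $g_{k+1}^Ts_k\to-a_k$. Hence $b_k^2d_{k+1}$ tends to a positive multiple of $s_k$, and $b_k^2g_{k+1}^TH_{k+1}g_{k+1}$ has a positive limit. By continuity, we can restrict $\omega$ to a null sequence on which $\tau_{k+1}:=\lambda\|s_k\|/\|d_{k+1}\|$ is a positive integer power of $\rho$. Then $s_{k+1}\to\lambda s_k$ and $r_{k+1}\to r_k/\lambda$.

Let $E_j$ be the orthogonal projector onto $s_j^\perp$, and let $u\perp s_{k+1}$ be a unit vector. Since $u^TH_{k+1}g_{k+1}=0$, the Gram determinant gives

$$(u^TH_{k+1}u)(g_{k+1}^TH_{k+1}g_{k+1})\le\|g_{k+1}\|^2\det H_{k+1}.$$

Here $\det H_{k+1}=(s_k^TB_ks_k/b_k)\det H_k=O(1/b_k)$. Therefore $E_{k+1}H_{k+1}E_{k+1}\to0$.

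For $k<j<k'$, set $\kappa_j=r_j/(1+\lambda_j)$, $y_j=\kappa_js_j$, and $\tau_{j+1}=1$. Then

$$H_{j+1}=E_jH_jE_j+\kappa_j^{-1}(I-E_j),\qquad s_{j+1}=\lambda_js_j-E_jH_jE_jg_{j+1}.$$

Induction on $j$ shows that $H_{j+1}$ tends to a multiple of $s_ks_k^T$, that $E_{j+1}H_{j+1}E_{j+1}\to0$, and that

$$\lim s_{j+1}=\lambda_j\lim s_j,\qquad \lim r_{j+1}=\lim\kappa_j=\frac{\lim r_j}{1+\lambda_j}.$$

Thus the limits of $r_{k+1},\dots,r_{k'}$ decrease from $r_k/\lambda<c$ to $r_k$, and all limiting steps have the direction of $s_k$. For small $\omega$, all the required inequalities hold on this block, and (3.2) holds at $k'$. Fix such an $\omega$ and repeat from $k'$. ∎

We next reach (3.2) from $H_0=I$. Let $k_0=\min S$ and choose $k_1\in S$ with $k_1\ge k_0+2$. Let $A\ge2e^{k_1}$ be fixed. The estimates below refer to $\mu\to0$, and $\asymp$ means equality up to positive factors bounded above and below.

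Let $f_0(h,v)=\phi_0(h)+\mu v^2/2$, where $\phi_0$ is continuously differentiable, $\phi_0'(h)=-Ae^{-\mu h}$ for $h\le k_1/\mu$, and $\phi_0''=\mu$ beyond. This function is $\mu$-strongly convex. Start at $x^0=0$. For $k<k_1$ take $g_k=\nabla f_0(x^k)$ and $\tau_k=1$. Let $H_k=I$ for $k\le k_0$, and use (2.3) from $k=k_0$ on.

These steps are positive multiples of $e_1$. The numbers $l_k=\mu\|s_k\|$ satisfy $l_k\le\mu A$ for $k\le k_0$, and

$$l_{k+1}=l_k/(e^{l_k}-1)\in[\tfrac12,1]\qquad(k_0\le k\le k_1-2).$$

In particular, $x^0,\dots,x^{k_1}$ lie in the exponential part of $f_0$. Normalize $f_0(x^{k_1})=0$.

Now prescribe $g_{k_1}=(-\sqrt\mu,1)$. Let $A_1=\|g_{k_1-1}\|-\sqrt\mu\asymp1$ and $u=(-1/A_1,1)$. The matrix $H_{k_1-1}$ is diagonal with second entry $1$, so

$$H_{k_1}=uu^T+\frac{l_{k_1-1}}{\mu A_1}e_1e_1^T.$$

Hence $\|d_{k_1}\|\asymp\mu^{-1/2}$, the direction of $d_{k_1}$ tends to $e_1$, and $-g_{k_1}^Td_{k_1}\asymp1$. It follows that $r_{k_1}\asymp\mu/\tau_{k_1}$. The endpoints of the interval in (3.2) have ratio $2/\rho$, so some power $\tau_{k_1}\asymp\mu$ of $\rho$ gives (3.2), with $\|s_{k_1}\|\asymp\sqrt\mu$. Continue by Lemma 3.1.

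By (i), $x^k\to x^\infty=x^{k_1}+O(\sqrt\mu)$ and $g_k\to g_\infty=e_2+O(\sqrt\mu)$. Let $Q=I+O(\sqrt\mu)$ be the positive multiple of a rotation with $Qg_\infty=e_2$. Replace points $x$ by $Q(x-x^\infty)$ and gradients $g$ by $Qg$, multiply values of $f_0$ by $\|Q\|^2$, and rotate the matrices. This preserves the construction, except that the last inequality of (i) is replaced by $e_1^Ts_k>0$.

From now on $x^k=(h_k,v_k)\to0$ and $g_k\to e_2$. Summing the inequalities in (i) gives, for $k\ge k_1$,

$$\|x^{k+1}\|\le2c\|s_k\|,\quad \|g_k-e_2\|\le2c\|s_k\|,\quad |e_2^Ts_k|\le3c\|s_k\|^2,\quad |v_k|\le4c\|s_k\|^2. \tag{3.3}$$

The third bound uses $e_2^Ts_k=-a_k-(g_k-e_2)^Ts_k$.

## 4. The counterexample.

Near the origin, $f$ will be the maximum of three functions. The first two steer the third query of the subalgorithm to a point where the gradient is $g_k$.

The constants are chosen in this order: a large $K$ depending on $\rho$; a small $\bar h$; a small $\iota$; a number $N\le\frac12$ with $N\sup\delta_k\le\bar h^2/20$; small numbers $t_k\le\iota$; a large $A$; and finally a small $\mu$. In particular, we require $\|s_k\|\le\iota$ for $k\ge k_1$. Unless $\mu\to0$ is specified, implied constants depend only on $\rho$ and $K$.

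LEMMA 4.1. *Suppose $0<\|z^{j+1}\|\le\|z^j\|/2$ and $\|\xi_j\|\le\theta\|z^j\|$. There is a differentiable $\chi$, vanishing outside the balls $\|z-z^j\|<\|z^j\|/4$, such that $\chi(z^j)=0$, $\nabla\chi(z^j)=\xi_j$, and $\nabla\chi$ is $C\theta$-Lipschitz. Here $C$ is an absolute constant.*

*Proof.* Take a smooth $\chi_0$ that equals one near zero and is supported in the open ball of radius $1/4$. Sum the functions $\xi_j^T(z-z^j)\chi_0((z-z^j)/\|z^j\|)$. Their supports are disjoint, their Hessians have norm at most $C\theta$, and their values and gradients tend uniformly to zero. ∎

Put $z^k=x^k-(g_k-e_2)$ for $k\ge k_1$. If $j<j'$ are successive indices greater than $k_1$ outside $S'$, then $j'\le j+2$, and Lemma 3.1 gives

$$g_{j'}-g_j=\kappa_js_j+O(\iota\|s_j\|),\qquad z^{j'}-z^j=(1-\kappa_j)s_j+O(\iota\|s_j\|).$$

Let $\phi'$ interpolate the points $(e_1^Tz^j,e_1^Tg_j)$, $j\notin S'$, piecewise linearly. The nodes increase to zero, and the slopes lie in $[c'/2,2c]$ for small $\iota$. Extend $\phi'$ to the left with slope $c$, put $\phi'(h)=h/2$ for $h\ge0$, and set $\phi(0)=0$.

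For $j\notin S'$, summing $e_2^Ty_i$ over $i\ge j$ and using (ii), (iii), and (3.3) shows that the second components of $g_j-e_2$ and $z^j$ are $O(\iota\|s_j\|)$. Lemma 4.1 with $\theta=O(\iota)$ therefore provides $\chi_3$, vanishing for $h\ge0$, such that

$$q(h,v)=\phi(h)+v^2/16+\chi_3(h,v)\quad\text{satisfies}\quad\nabla q(z^j)=g_j-e_2\quad(j\notin S').$$

For small $\iota$, $q$ is $(c'/4)$-strongly convex and $\nabla q$ is $1$-Lipschitz. For every $k\ge k_1$ define $\hat z^k$ by $\nabla q(\hat z^k)=g_k-e_2$. Then $\|\hat z^k\|\le(8c/c')\|s_k\|$, and $\hat z^k=z^k$ when $k\notin S'$.

Let $p=(0,-1)$ and $w=(0,-\frac32)$. For $z=(h,v)$ define

$$\begin{aligned}
f_1(z)&=\tfrac{11}8+\tfrac32v+\tfrac1{16}v^2+\tfrac{K+1}2h^2,\\
f_2(w+z)&=-\tfrac38+\tfrac12v+\tfrac1{16}v^2+\tfrac{K+1}{2K}h^2+\chi_2(z),\\
f_3(p+z)&=v+q(z).
\end{aligned}$$

The correction $\chi_2$ is chosen as follows. For $x=(h,v)$ near zero, the cut of $f_1$ at $x$ gives

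$$u^2(x)=x-\nabla f_1(x)=w+(-Kh,\tfrac78v).$$

Take as second cut the linearization of the quadratic part of $f_2$ at $u^2(x)$, with a vector $\xi=(\xi_h,\xi_v)$ added to its slope. Let $U(x,\xi)$ solve the resulting two-cut subproblem.

At $(x,\xi)=0$ the cuts are $-\frac18+\frac32(v+1)$ and $-\frac18+\frac12(v+1)$. The solution is $p$, with both multipliers equal to $\frac12$. Nearby, both cuts remain active and $U$ is smooth. Linearizing the optimality conditions gives

$$U(x,\xi)=p+\big(h-\tfrac12\xi_h,\ \tfrac{23}{128}v+\tfrac12\xi_v\big)+O(\|x\|^2+\|\xi\|^2). \tag{4.1}$$

By the implicit function theorem, if $\iota$ is small in terms of $K$, there are $\xi_k$ with

$$U(x^k,\xi_k)=p+\hat z^k,\qquad\|\xi_k\|\le3(\|\hat z^k\|+\|x^k\|).$$

The ratio $\|\xi_k\|/\|s_k\|$ is bounded independently of $K$, whereas $\|u^2(x^k)-w\|\ge K\|s_k\|/2$. For large $K$, Lemma 4.1 thus gives $\chi_2$ with $\frac1{16}$-Lipschitz gradient, vanishing for $h\le0$, whose value and gradient at $u^2(x^k)-w$ are $0$ and $\xi_k$.

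The function $\varphi=\max\{f_1,f_2,f_3\}$ is $(c'/4)$-strongly convex. Evaluation on the line $h=0$ shows that the only active piece is $f_1$ at $0$, $f_3$ at $p$, and $f_2$ at $w$ and at $\bar x=(0,-\frac{11}2)$. The same holds in neighborhoods whose size depends only on $K$. Since $\nabla f_2(\bar x)=0$, the point $\bar x$ minimizes $\varphi$, and $\varphi$ is quadratic near it.

It remains to attach $f_0$. For $\mu\le c'/4$ let

$$\varphi_\mu(x)=\sup\{\varphi(u)+g^T(x-u)+\tfrac\mu2\|x-u\|^2:\ \|u\|\le6,\ g\in\partial\varphi(u)\}.$$

This function is $\mu$-strongly convex and equals $\varphi$ on the ball $\|x\|\le6$. It is at most $C_K(1+\|x\|)+\mu\|x\|^2/2$, where $C_K$ depends only on $K$. Choose $A$ with $Ae^{-k_1}>2C_K$. On the ball, $f_0$ is bounded independently of $\mu$, so $f_0-C_A<\varphi$ there for some $C_A$ independent of $\mu$. Define

$$f=\max\{\varphi_\mu,\ f_0-C_A\}. \tag{4.2}$$

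Then $f$ is $\mu$-strongly convex and equals $\varphi$ on the ball.

As $\mu\to0$, the points $x^k$ and $x^k-g_k$, $k<k_1$, go to infinity in the direction $-e_1$. At these points, strong convexity gives

$$f_0(x)\ge f_0(0)+\nabla f_0(0)^Tx+\tfrac\mu2\|x\|^2\ge\tfrac12Ae^{-k_1}\|x\|+\tfrac\mu2\|x\|^2.$$

So $f=f_0-C_A$ near all of them when $\mu$ is small.

LEMMA 4.2. *For $k\ge k_1$, the cold-start subalgorithm at $x^k$ with tolerance $\delta_k$ returns $g_k$. We have $\varepsilon_k=0$ for $k\notin S'$ and $\varepsilon_k=O(\|s_k\|^2)$ for $k\in S'$. In both cases*

$$\hat F(x^k)\le\tfrac12+7c\|s_k\|^2. \tag{4.3}$$

*Proof.* At any point near zero, the gaps after the first two subproblems are close to $\frac12$ and $\frac18$. Both exceed $N\sup\delta_j$, so a third cut is taken. When the center is $x^k$, this cut is taken at $p+\hat z^k$ and has slope $g_k$. Near $p$ it lies above the other two, so the third subproblem has solution $x^k-g_k=p+z^k$. Its gap is

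$$q(z^k)-q(\hat z^k)-\nabla q(\hat z^k)^T(z^k-\hat z^k)\le\tfrac12\|z^k-\hat z^k\|^2.$$

This is zero for $k\notin S'$ and $O(\|s_k\|^2)$ otherwise. By (iii), it is at most $N\delta_k$ if $t_k$, or $\mu$ when $k=k_1$, is small enough. Since $\|g_k\|^2\ge N$, (2.1) holds. Finally,

$$\hat F(x^k)=\tfrac12+v_k+q(z^k)+\tfrac12\|g_k-e_2\|^2.$$

Now (4.3) follows from (3.3), $\phi(h)\le ch^2$ for $h\le0$, and $\chi_3(z^k)=O(\iota\|s_k\|^2)$. ∎

LEMMA 4.3. *For $k\ge k_1$, the line search from $x^k$ along $d_k$ selects the prescribed $\tau_k$.*

*Proof.* We first show that $\tau_k$ is accepted. By Lemma 2.1 it suffices to prove $F(x^{k+1})\le F(x^k)-\sigma a_k$.

If $k\in S'$, then $g_{k+1}=G(x^{k+1})$, and convexity gives $F(x^k)-F(x^{k+1})\ge a_k-b_k\ge a_k/2$.

If $k\notin S'$, let $k'$ be the next index outside $S'$. The evaluations at $x^k$ and $x^{k'}$ are exact, and $q-\chi_3$ is quadratic on the segment $[z^k,z^{k'}]$. The trapezoidal rule on that segment gives

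$$F(x^{k'})-F(x^k)=\tfrac12(g_k+g_{k'})^T(x^{k'}-x^k)+O(\iota\|s_k\|^2).$$

If $k'=k+2$, then (iii) and (3.3) show that replacing $k'$ by $k+1$ changes each side by $O(\iota\|s_k\|^2)$. In either case,

$$F(x^{k+1})-F(x^k)=-a_k+b_k/2+O(\iota\|s_k\|^2).$$

Since $b_k<a_k$, $a_k>c'\|s_k\|^2$, and $\sigma<\frac12$, the step is accepted for small $\iota$.

Every earlier trial point has the form $x=(h,v)=x^{k+1}+ts_k$ with $t\ge1-\rho$. By (3.3), $h\ge t\|s_k\|/2$ and $|v|\le8c\|s_k\|h$. Hence

$$|v|\le\min\{\iota h,\ h^2/125\},\qquad 7c\|s_k\|^2<\tfrac1{20}\min\{h,\bar h\}^2. \tag{4.4}$$

For small $z$, the subproblem at $x$ containing only the cut at $p+z$ has value

$$\tfrac12+v+q(z)+\nabla q(z)^T(x-z)-\tfrac12\|\nabla q(z)\|^2. \tag{4.5}$$

*Case 1: $h\le\bar h$.* As in Lemma 4.2, at least three cuts are taken. Since $h>0$, the correction $\chi_2$ does not affect the second. By (4.1) and (4.4), the third is taken at $p+z$ with $z=(h,0)+O(h^2)$. Thus (4.5) gives, for small $\bar h$,

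$$\check F(x)\ge\tfrac12+v+h^2/8-O(h^3)\ge\tfrac12+h^2/10.$$

*Case 2: $h>\bar h$.* Using (4.5) with $z=(\bar h,0)$ and $\iota\le\bar h/40$, we obtain

$$F(x)\ge\tfrac12+v+\bar hh/2-3\bar h^2/8\ge\tfrac12+\bar h^2/10.$$

The subalgorithm terminates because $x\ne\bar x$, and (2.1) gives $\check F(x)\ge\frac12+\bar h^2/20$.

In both cases (4.3) and (4.4) imply $\check F(x)>\hat F(x^k)$, so the trial point is rejected. ∎

THEOREM 4.4. *Let $n\ge2$, let the parameters of section 2 be arbitrary, and suppose that $S$ is infinite. There are a strongly convex $f$, quadratic near its minimizer, and a point $x^0$ such that, with cold starts and any subgradient oracle, the algorithm generates an infinite sequence converging to a nonoptimal point. Along this sequence $b_k>0$ for all $k$, only finitely many resets occur, and $\varepsilon_k=0$ for all large $k\notin S$.*

*Proof.* We verify that on (4.2) the algorithm generates the sequence of section 3.

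Consider $k<k_1$ and let $\mu\to0$. The first subproblem at $x^k$ has gap $\varepsilon_k\asymp\mu$, so the subalgorithm stops and returns $g_k$.

For $k\le k_0$ we have $\hat F(x^k)=f(x^{k+1})+a_k/2$ and $\check F(x^{k+1})\le f(x^{k+1})$, so the unit step is accepted. For $k_0<k<k_1$,

$$\hat F(x^k)-\check F(x^{k+1})\ge f_0(x^k)-f_0(x^{k+1})-O(1)=a_k\frac{1-e^{-l_k}}{l_k}-O(1)\ge\frac{a_k}2-O(1).$$

Since $a_k\asymp1/\mu$, these unit steps are accepted as well.

If $k<k_0$, then $\|y_k\|=O(\mu)$ and $\eta_k\asymp\sqrt\mu$. Both tests fail by (3.1), and the matrix is reset because $k\notin S$. At $k_0$ no test is applied, so the update is made. If $k_0<k<k_1$, then $b_k/\|s_k\|\asymp1$ and $\eta_k=O(\sqrt\mu)$, so both tests hold.

For $k\ge k_1$, Lemmas 4.2 and 4.3 give the prescribed gradients and steps. No test is applied when $k\in S'$. If $k\notin S'$, then $b_k\ge c'\|s_k\|^2$, and either $\eta_k=0$ or $\eta_k=O(t_{k+1}\|s_k\|)$. Choosing $t_{k+1}$ small in terms of $\gamma_k$ makes both tests hold.

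Thus $x^k\to0\ne\bar x$. ∎

*Remark 4.1.* In this example $F$ is strongly convex, and it is quadratic near $\bar x$. So the hypotheses on $F$ in [9, Theorem 5.12] hold. Taking $S$ to contain every index also shows that the boundedness assumption on $B_k$ and $B_k^{-1}$ in [9, Theorem 4.2] cannot be deleted, even for BFGS updates and strongly convex $f$.

## 5. Convergence with one test.

The trace–determinant function controls only the logarithm of $\|H_k\|$, which is too weak for our purpose. We begin with an algebraic lemma that bounds the relevant part of $H_k$ additively. For $H\succ0$ and $g\ne0$, let

$$P=H-\frac{Hgg^TH}{g^THg}.$$

LEMMA 5.1. *For each $n$ and $c_1\ge1$ there are a constant $C$ and a function $\Psi(H,g)$, with $C^{-1}(1+\|P\|)\le\Psi\le C(1+\|P\|)$, having the following properties. Let $s=-\tau Hg$ with $\tau>0$, $a=-g^Ts$, $g_+=g+y\ne0$, and $b=s^Ty$. Assume*

$$\|s\|^2+\|s\|\|y\|\le c_1b. \tag{5.1}$$

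*Let $H_+$ be given by (2.3) and $\Psi_+=\Psi(H_+,g_+)$. Then*

(i) $\displaystyle\Psi_+\le\Psi+C+Cb\min\Big\{\frac{\|s\|^2}{a^2},\ \frac{1+\|H^{-1}\|}{\|g\|^2}\Big\}$;

(ii) *$\Psi_+\le(1+6\zeta^2)\Psi$ if $\|y-s\|\le\zeta\|s\|$ and $\zeta\le\frac14$.*

*Proof.* For $n=1$ take $\Psi=1$. Let $n\ge2$, and let $E$ be the orthogonal projector onto $(Hg)^\perp=s^\perp$. Let $\lambda_1\ge\dots\ge\lambda_n=0$ be the eigenvalues of $P$, and $\nu_1\ge\dots\ge\nu_{n-1}$ those of its compression to $s^\perp$. They interlace: $\lambda_j\ge\nu_j\ge\lambda_{j+1}$. Write $\bar\lambda_j=\max\{\lambda_j,2\}$ and $\bar\nu_j=\max\{\nu_j,2\}$. Put

$$\Gamma=2(1+c_1)^2,\quad Z=(5\Gamma^2)^n,\quad w_1=1,\quad w_{j+1}=16Z(4n\Gamma w_j)^2,\quad \Omega=(64Zw_n)^{1/2}.$$

Call $j<n$ *marked* if $\lambda_j\ge4\Gamma^2\bar\nu_j$. Let $m_j=\lambda_j/(2\Gamma)$ for marked $j$, and $m_j=\bar\lambda_j$ otherwise. Thus $\bar\nu_j\le m_j\le\bar\lambda_j$. Define

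$$\Psi=\sum_{j<n}w_jm_j,\qquad \Theta=\max\{w_j\lambda_j: j\text{ marked}\},$$

with $\Theta=0$ if no index is marked. The stated bounds on $\Psi$ are immediate. A plus sign denotes the same objects for $(H_+,g_+)$.

Let $V=I-sy^T/b$. Since $Vs=0$,

$$P_+\preceq H_+=VPV^T+ss^T/b=V(EPE)V^T+ss^T/b. \tag{5.2}$$

By (5.1), it follows that $\bar\lambda_j^+\le\Gamma\bar\nu_j$. Hence $m_j^+\le m_j/2$ whenever $j$ is marked before or after the step. Consequently, if $P_+\preceq P+XI$ with $X\ge0$, then

$$\Psi_+-\Psi\le\sum_{j\text{ unmarked after the step}}w_j\min\{X,\lambda_j^+\}-\frac{\max\{\Theta,\Theta_+\}}{4\Gamma}. \tag{5.3}$$

For $L\ge2$, Cramer's rule gives

$$R(L):=L\,\frac{s^T(LI+P)^{-1}s}{\|s\|^2}=\prod_{j<n}\frac{L+\nu_j}{L+\lambda_j}.$$

Each unmarked factor is at least $1/(5\Gamma^2)$. By interlacing, the product over indices $i_1<\dots<i_r$ is at least $(L+\lambda_{i_r+1})/(L+\lambda_{i_1})$. Apply this first to all marked indices, and then separately to those on the two sides of an unmarked $j$. We obtain

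$$ZR(L)\ge\frac L{L+\Theta},\qquad ZR(L)\ge\min\Big\{1,\frac{\lambda_j}\Theta\Big\}\frac L{L+\Theta/w_{j+1}}, \tag{5.4}$$

the second inequality for unmarked $j$ and $\Theta>0$.

Put $z=Py$, $\pi=y^TPy$, and $u=Vz$. From $Pg=0$ and $V^Tg_+=g+(a/b)y$ we get

$$H_+g_+=\frac ab\Big(u+\Big(\frac ba-1\Big)s\Big),\qquad g_+^TH_+g_+=\frac{a^2\pi}{b^2}+\frac{(b-a)^2}b. \tag{5.5}$$

We prove (i) in two cases.

*Case 1: $\|u\|\le\Omega|b/a-1|\,\|s\|$.* The identity

$$VPV^T=P-(su^T+us^T)/b-\pi ss^T/b^2$$

shows that we may take $X=C(1+\|s\|^2/a)$. Let $\Lambda=b\,s^T(2I+P)^{-1}s/a^2$. By (5.1) and the first inequality of (5.4) with $L=2$,

$$\|s\|^4/a^2\le c_1Z\Lambda(2+\Theta).$$

Thus (5.3) and Young's inequality give $\Psi_+\le\Psi+C(1+\Lambda)$.

Clearly $\Lambda\le b\|s\|^2/a^2$. Also $s/a=(PH^{-1}g-g)/\|g\|^2$ and $P(2I+P)^{-1}P\preceq H$, so $\Lambda\le b(1+2\|H^{-1}\|)/\|g\|^2$. This proves (i) in this case.

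*Case 2: $\|u\|>\Omega|b/a-1|\,\|s\|$.* Then $\pi>0$ and

$$H_+=P^\circ+uu^T/\pi+ss^T/b,\qquad P^\circ=P-zz^T/\pi.$$

Here $0\preceq P^\circ\preceq P$ and $P^\circ g_+=0$. Hence $P_+=P^\circ+\xi\xi^T$, where $\xi=\alpha_1u/\sqrt\pi+\alpha_2s/\sqrt b$ for some $\alpha_1^2+\alpha_2^2=1$. Take $X=\|\xi\|^2$. If $X\le4c_1\Omega^2$, then (i) follows from (5.3). Assume that $X$ is larger.

By (5.5), $\|E_+u\|\le\|u\|/\Omega$. Therefore

$$\|E_+\xi\|\le\|\xi\|/\Omega+2\sqrt{c_1}\le2\sqrt X/\Omega.$$

Let $L\ge L_0:=4X/\Omega^2$, and note that $L_0\ge2$. Both $\xi$ and $E_+\xi$ have length at most one in the norm defined by $(LI+P_+)^{-1}$. Their difference is parallel to $H_+g_+$ and has squared Euclidean length at least $X/2$. It follows that

$$R_+(L)\le8L/X.$$

At $L=L_0$, the first inequality of (5.4) now gives $\Theta_+\ge X/(16Z)=w_nL_0$. We may therefore use the second at $L=\Theta_+/w_{j+1}$. For $j$ unmarked after the step, this yields

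$$X\min\{1,\lambda_j^+/\Theta_+\}\le16Z\Theta_+/w_{j+1}.$$

Whichever term attains the minimum,

$$\min\{X,\lambda_j^+\}\le\Theta_+\sqrt{16Z/w_{j+1}}=\Theta_+/(4n\Gamma w_j).$$

By (5.3), $\Psi_+\le\Psi$. This completes the proof of (i).

For (ii), write $V=E-st^T/\|s\|$ with $t=\|s\|Ey/b$. Then $\|t\|\le4\zeta/3$, $\|s\|^2/b\le4/3$, and $\|V\|^2=1+\|t\|^2$. For $x=x_\perp+\alpha s/\|s\|$ with $x_\perp\perp s$,

$$x^T(2VV^T+ss^T/b)x\le2\|x_\perp-\alpha t\|^2+\tfrac43\alpha^2\le(2+6\|t\|^2)\|x\|^2.$$

In (5.2), bound $EPE$ by $2I$ plus the positive part of $EPE-2I$. We obtain

$$m_j^+\le\bar\lambda_j^+\le(1+\|t\|^2)(\bar\nu_j-2)+2+6\|t\|^2\le(1+6\zeta^2)m_j.$$

Summation proves (ii). ∎

From now on, $F$ is strongly convex on $D$, with minimizer $\bar x$. As in [9], we assume that every call of the subalgorithm terminates and that the run is infinite. The letter $C$ denotes constants independent of $k$. The estimates may be carried out in any fixed linear coordinates, since (2.3) is covariant and changing norms affects only constants. Put

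$$\bar\delta_k=\delta_k+\delta_{k+1},\qquad \beta_k=\frac{\|g_k\|^2}{g_k^TH_kg_k},\qquad \cos\theta_k=\frac{a_k}{\|g_k\|\|s_k\|},$$
$$\Delta_k=F(x^k)-F(\bar x),\qquad \Xi_k=\beta_k-1-\ln\beta_k-\ln\cos^2\theta_k\ge0.$$

LEMMA 5.2. *The following hold for all large $k$.*

(i) *$\|y_k\|\le C(\|s_k\|+\eta_k)$, $\ \|s_k\|^2\le C(b_k+C\eta_k\|s_k\|)$, $\ \|s_k\|^2\le C(a_k+\eta_k^2)$, and $\eta_k^2\le C\bar\delta_k\|g_k\|^2$.*

(ii) *$\Delta_k\asymp\|g_k\|^2\asymp\|x^k-\bar x\|^2$ and $\Delta_{k+1}\le(1+C\bar\delta_k)\Delta_k-\sigma a_k$.*

(iii) *If $\tau_k<1$, then $a_k\le C\|s_k\|^2$. In all cases,*

$$\|g_k\|\|s_k\|\ge a_k\ge C^{-1}\min\{\beta_k^{-1},\cos^2\theta_k\}\|g_k\|^2.$$

(iv) *If $b_k>0$ and either test holds, then (5.1) holds with a fixed $c_1$.*

*Proof.* The first two inequalities in (i) follow from Lemma 2.1, the Lipschitz continuity of $G$, and strong convexity. By (2.2),

$$F(x^{k+1})\le F(x^k)-\sigma a_k+\varepsilon_k+\varepsilon_{k+1}. \tag{5.6}$$

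Comparison with the strong convexity inequality gives the third. Consequently $\|s_k\|+\|g_{k+1}\|\le C(\|g_k\|+\eta_k)$. Since $\eta_k\le C\bar\delta_k^{1/2}(\|g_k\|+\|g_{k+1}\|)$ by (2.1), the fourth follows.

Part (ii) follows from (5.6), (i), and $\|g_k-G(x^k)\|=o(\|g_k\|)$.

For (iii), use in (1.2) the last subproblem solution computed at $x^k$. For every $s$ this gives

$$F(x^k+s)\le\hat F(x^k)+g_k^Ts+\tfrac12\|s\|_M^2.$$

Rejection of $s=s_k/\rho$ therefore implies $2\rho(1-\sigma)a_k\le\|s_k\|_M^2$, and hence $a_k\ge C^{-1}\cos^2\theta_k\|g_k\|^2$. If $\tau_k=1$, then $a_k=\|g_k\|^2/\beta_k$.

Finally, (T1) gives $\eta_k\|s_k\|\le Cb_k$. Test (T2) gives $\eta_k=o(\|y_k\|)$, and hence $\eta_k=o(\|s_k\|)$. In either case (iv) follows from (i). ∎

Let $\psi_k=\operatorname{tr}B_k-\ln\det B_k$, the function of Byrd and Nocedal [3]. At an update, their trace and determinant identity reads

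$$\psi_{k+1}=\psi_k-\Xi_k+\Upsilon_k,\qquad \Upsilon_k=\frac{\|y_k\|^2}{b_k}-1-\ln\frac{b_k}{\|s_k\|^2}. \tag{5.7}$$

We have $\psi_k\ge n$, $\|B_k\|\le2\psi_k$, and $\beta_k\le2\Xi_k+2$. Applying (5.7) with $y_k$ replaced by $s_k$ shows that $\Xi_k\le\psi_k$. Define

$$\Psi_k=\Psi(H_k,g_k),\qquad \Phi_k=\psi_k-\tfrac14\Xi_k+\Psi_k\ge\tfrac34\psi_k+\Psi_k.$$

LEMMA 5.3. *Suppose $S$ is finite. There is a constant $C_1$ such that, at every update with $k$ large,*

$$\Phi_{k+1}\le(1+C\bar\delta_k)\Phi_k-\tfrac12\Xi_k+C_1. \tag{5.8}$$

*Proof.* Let $\kappa=\|y_k\|^2/b_k$. We claim that

$$\Psi_{k+1}\le\Psi_k+C+C\bar\delta_k\psi_k,\qquad \kappa\le C+\tfrac18(\beta_k+\beta_{k+1})+C\bar\delta_k\Psi_k. \tag{5.9}$$

Since (5.1) gives $\Upsilon_k\le\kappa+C$, the claim and (5.7) imply (5.8).

If $\eta_k/\|s_k\|$ is below a suitable constant, Lemma 5.2 gives $\|y_k\|\le C\|s_k\|$ and $\|s_k\|^2\le Ca_k$. Then $\kappa$ and $b_k\|s_k\|^2/a_k^2$ are bounded, and (5.9) follows from Lemma 5.1(i).

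Otherwise $\|s_k\|+\|y_k\|\le C\bar\delta_k^{1/2}\|g_k\|$. Hence $b_k\le C\bar\delta_k\|g_k\|^2$, and Lemma 5.1(i) gives the first part of (5.9). Moreover, $\|g_{k+1}\|\ge\|g_k\|/2$ and

$$\kappa\le c_1\|y_k\|/\|s_k\|\le C\bar\delta_k^{1/2}\|g_k\|/\|s_k\|.$$

If $\tau_k=1$, then $\|s_k\|\ge\|g_k\|/\beta_k$, so $\kappa\le\beta_k/8$ for large $k$. If $\tau_k<1$, then $a_k\le C\|s_k\|^2\le Cb_k$. The second identity in (5.5) gives

$$\frac1{\beta_{k+1}}\le C\,\frac{\Psi_k\|s_k\|^2+b_k}{\|g_k\|^2}\le C\bar\delta_k\Big(\frac{\Psi_k}{\kappa^2}+\frac1\kappa\Big).$$

Therefore, for large $k$,

$$\kappa\le C\bar\delta_k\beta_{k+1}+(C\bar\delta_k\beta_{k+1}\Psi_k)^{1/2}\le\beta_{k+1}/8+C\bar\delta_k\Psi_k.\qquad∎$$

THEOREM 5.4. *Suppose that $F$ is strongly convex on $D$, $\sum\delta_k<\infty$, and $S$ is finite. Then $x^k\to\bar x$ R-linearly.*

*Proof.* Fix a large $\bar k$ and divide the indices $k\ge\bar k$ into blocks, starting a new block after each reset. At the first indices of the blocks, $\Phi_k$ is uniformly bounded. Let $i$ be such an index, and let $k$ belong to its block. Iterating (5.8) and using $\prod(1+C\bar\delta_j)<\infty$ gives

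$$\Phi_k+\tfrac12\sum_{j=i}^{k-1}\Xi_j\le C(k-i+1).$$

Since $\Xi_k\le\frac43\Phi_k$, summing over blocks yields $\sum_{j=\bar k}^k\Xi_j\le C(k-\bar k+1)$.

Thus $\Xi_j\le2C$ for at least half of these indices. At each of them, Lemma 5.2 shows that $a_j/\Delta_j$ is bounded away from zero. Lemma 5.2(ii) now gives the result. ∎

THEOREM 5.5. *Suppose in addition that $G$ is differentiable at $\bar x$ and, as in [9, (5.29)], that for some $L$ and all $k$,*

$$\|G(x^{k+1})-G(x^k)-\nabla G(\bar x)s_k\|\le L\max\{\|x^k-\bar x\|,\|x^{k+1}-\bar x\|\}\|s_k\|.$$

*Then $B_k$ and $H_k$ are bounded, only finitely many resets occur, and $x^k\to\bar x$ Q-superlinearly.*

*Proof.* Choose coordinates in which $\nabla G(\bar x)=I$. The numbers

$$\zeta_k=\|x^k-\bar x\|+\|x^{k+1}-\bar x\|+\bar\delta_k^{1/2}$$

are square summable by Theorem 5.4. We claim that every update with $k$ large satisfies

$$\Phi_{k+1}\le(1+C\zeta_k^2)\Phi_k-\tfrac14\Xi_k. \tag{5.10}$$

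If $\Xi_k\ge4C_1$, this follows from (5.8). Otherwise Lemma 5.2 gives $\|g_k\|\le C\|s_k\|$, and hence $\|y_k-s_k\|\le C\zeta_k\|s_k\|$. Write $y_k=(1+\alpha)s_k+y_\perp$ with $y_\perp\perp s_k$. Then

$$\Upsilon_k=\alpha-\ln(1+\alpha)+\|y_\perp\|^2/b_k\le C\zeta_k^2.$$

Now (5.7) and Lemma 5.1(ii) give (5.10).

Applying (5.10) on each block shows that $\Phi_k$ is bounded. So are $B_k$, $H_k$, and $\Xi_k$. By Lemma 5.2, $\eta_k\le C\bar\delta_k^{1/2}\|s_k\|$, and hence $y_k=s_k+o(\|s_k\|)$. Since $\bar\delta_k^{1/2}=o(\delta_k^{1/3}+\delta_{k+1}^{1/3})$, both tests hold for large $k$, and the resets cease.

Summing (5.10) now gives $\Xi_k\to0$, so $\beta_k\to1$ and $\cos\theta_k\to1$. Because $\|d_k\|=\|g_k\|/(\beta_k\cos\theta_k)$,

$$d_k=-g_k+o(\|g_k\|)=-(x^k-\bar x)+o(\|x^k-\bar x\|).$$

The second-order expansion of $F$ at $\bar x$ then gives

$$F(x^k+d_k)-F(x^k)-\sigma g_k^Td_k=\big(\sigma-\tfrac12+o(1)\big)\|x^k-\bar x\|^2.$$

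Hence $\tau_k=1$ eventually, and the convergence is Q-superlinear. ∎

*Remark 5.1.* The dimension in Theorem 4.4 is the smallest possible. If $n=1$, then $\beta_k=B_k$ and $\cos\theta_k=1$. Parts (i) and (iii) of Lemma 5.2 use no test, and they give

$$B_{k+1}\le C+C\bar\delta_k^{1/2}\max\{1,B_k\}.$$

Thus $B_k$ is bounded, $\eta_k=o(\|s_k\|)$, and (T1) eventually holds whether or not it is applied. Theorems 5.4 and 5.5 then hold for every $S$.

## 6. Conclusions.

For strongly convex problems in two or more variables, either test can be removed from the BFGS bundle-type method without losing its convergence guarantees. Both can be omitted on a set of iterations only if that set is finite, whatever summable tolerances are used.

The counterexample depends on the tolerances and uses cold starts. We do not claim that the failure survives perturbation of the starting point. The example also does not cover tolerances chosen adaptively from $B_k$, or a subalgorithm that retains all earlier cuts. Whether retaining all cuts makes the tests unnecessary is left open. Our rates count outer iterations, and the constants in Lemma 5.1 grow rapidly with $n$.
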